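# Rewards without Risks: Combining Unbiased and Possibly Biased Estimators across Many Strata with Known Non-Normal Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules that combine an unbiased and a possibly biased estimator of a scalar usually gain when the bias is small and lose when it is moderate. We show that a constant fraction of the mean-squared error (MSE) can be saved with no loss at any bias. The setting is an additive model with $k$ equally weighted strata, each with its own arbitrary bias, and the target is the average effect. The errors are i.i.d. with known laws. The experimental error is non-normal and meets a moment condition, for which a finite moment generating function near zero suffices.

For large $k$ we construct a rule whose MSE is strictly below that of the unbiased estimator at every bias vector. At zero bias its limiting saving is positive. When the biased estimates are noiseless, the saving can be brought arbitrarily close to 25% for Laplace errors, 50% for exponential errors and 100% for uniform errors. At root-mean-square bias $\delta\le1$ the rule saves a fraction of order at least $1/(1+k\delta^4)$. For infinitely divisible errors, no equivariant rule that never does harm can guarantee a larger order. For bounded skewed errors we give a closed-form rule that needs only the variances and two moment bounds. Finally, if $r$ is the order of the first non-normal moment, the least number of strata that allows a strict improvement everywhere is $r+1$ for odd $r$, and $r+1$ or $r+2$ for even $r$.

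## 1 Introduction

Suppose that an experiment gives an unbiased estimator $\hat\theta_u$ of an average effect $\theta_0\in\mathbb R$, and that a second source gives estimates with unknown bias. Oberst et al. (2022) assess rules for combining the two by their *performance curve*, the MSE relative to $\hat\theta_u$ as a function of the bias. The ideal they describe is a curve that stays below one. They rule it out in general by a normal example, and then compare rules by best case, worst case and *bias threshold*, the bias at which combining starts to hurt.

Their curve is defined for any error distribution, and both estimators are often averages over many small strata.

**Example 1 (Small strata).** A trial is run at many small sites, and an observational model predicts the effect at each site. For outcomes such as cost, the site-level errors may be far from normal, even though their average is nearly normal.

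**Example 2 (Matched pairs).** Each stratum is a randomized pair. If the two units have i.i.d. noise, the error of their difference is symmetric. Exponential noise, for instance, gives Laplace errors.

We ask whether the ideal curve exists in such problems, and whether its gain can be large enough to matter. We work in an additive model with $k$ strata and a known non-normal error law satisfying Assumption 1 below. Call a rule *harmless* if its relative MSE never exceeds one.

- **Size of the reward (Theorem 2).** For large $k$, a harmless rule saves a fraction of the MSE at zero bias that stays bounded away from zero. Its bias threshold is infinite. Harmlessness is an exact finite-sample inequality.
- **Shape of the curve (Theorems 2 and 3).** The same rule saves a fraction of order at least $1/(1+k\delta^4)$ at root-mean-square bias $\delta\le 1$. For infinitely divisible errors this order is optimal among harmless equivariant rules. Biases of size $o(k^{-1/4})$ keep the reward, although the standard error of $\hat\theta_u$ is only $k^{-1/2}$.
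- **A simple rule (Theorem 1).** For bounded skewed errors with known variances and large $k$, a closed-form rule achieves a constant saving harmlessly, without knowledge of the error law.
- **Number of strata (Theorem 4).** If the first non-normal moment has order $r$, then $r$ strata do not allow a strict improvement everywhere. For odd $r$, $r+1$ strata do, and for even $r$, $r+2$ do.

## 2 Statistical Framework

### 2.1 Motivation and Setup

For $j=1,\dots,k$ we observe
$$U_j=\theta_j+\eta_j,\qquad B_j=\theta_j+\mu_j+\zeta_j .$$
The effects $\theta_j$ and the biases $\mu_j$ are unrestricted. The $\eta_j$ are i.i.d. with mean zero and variance one. The $\zeta_j$ are i.i.d. and independent of the $\eta_j$; the case $\zeta=0$ represents a very large observational study. Both laws are known, except in Theorem 1. The target is $\theta_0=k^{-1}\sum_j\theta_j$, and $\hat\theta_u=k^{-1}\sum_jU_j$.

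Put $\varepsilon_j=\eta_j-\zeta_j$ and $D_j=U_j-B_j=\varepsilon_j-\mu_j$. Like Oberst et al., we consider equivariant estimators. A *rule* is an estimator $\hat\theta=\hat\theta_u+k^{-1/2}g(D)$ with $g$ Borel. With $Z=k^{-1/2}\sum_j\eta_j$, its relative MSE is
$$\operatorname{rMSE}(\mu)=1+\Delta_g(\mu),\qquad \Delta_g(\mu)=\mathbb E\big[2Zg(D)+g(D)^2\big].$$
Note that $\Delta_g$ is convex in $g$. We measure the bias by
$$\delta(\mu)^2=k^{-1}\textstyle\sum_j\mu_j^2,\qquad \delta_c(\mu)^2=k^{-1}\sum_j(\mu_j-\bar\mu)^2 .$$

**Assumption 1 (Non-normality of order $r$).** For some integer $r\ge3$, $\mathbb E|\eta|^r<\infty$, the moments of $\eta$ of order below $r$ are those of $N(0,1)$, and the $r$-th is not. If $r$ is even, $\eta$ is symmetric or has a finite non-zero moment of some odd order.

Every non-normal law with a moment generating function finite near zero satisfies this assumption.

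### 2.2 Comparison to Previous Approaches

For normal errors, the trade-off between gain and harm is studied by Bickel (1984) and Armstrong, Kline and Sun (2023). Lin, Bickel and Ding (2026) treat inference. Green and Strawderman (1991) and Rosenman et al. (2023) avoid the trade-off when the loss is summed over a vector of effects. Our loss concerns one scalar.

The closest work is on Stein's conjecture that the best invariant estimator of one coordinate of a location vector becomes inadmissible in dimension four. Portnoy (1975) gave supporting examples. Berger (1976a,b) proved admissibility up to dimension three, and inadmissibility beyond it under conditions on the moment structure; see also Brown (1979). The discovery that nuisance locations can help to estimate a scalar belongs to that work, and the case $r=3$ of Theorem 4 is in substance Berger's. To our knowledge, that literature gives neither an improvement that survives as the dimension grows nor the critical dimension for $r>3$.

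Brown (1990) obtains an improvement for a scalar from a different source, a random design. Kagan, Linnik and Rao (1965) show that non-normality makes the sample mean inadmissible for a *common* location. Using a known moment as a control variate is also classical (Levit, 1975). In our model these last two arguments would require the $\mu_j$ to be equal.

## 3 Methods for Combining Estimators

Our rules use a smoothed version of the negative part $y_-=\max(-y,0)$:
$$G(y)=\tfrac12\big(\sqrt{y^2+a^2}-y\big),\qquad 0<a\le\tfrac12 .$$

### 3.1 A simple estimator for skewed errors

Unequal biases can only increase the expected sample variance of the $D_j$. A sample variance below the noise level must therefore be attributed to chance. If the errors are skewed to the right, it also suggests that $\hat\theta_u$ is too low. This motivates
$$\hat\theta=\hat\theta_u+\frac{\kappa}{\tau\sqrt k}\,G(Y),\qquad Y=\frac{\sum_j(D_j-\bar D)^2-(k-1)\sigma^2}{\tau\sqrt k},\qquad a=\tfrac12. \tag{1}$$

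**Theorem 1 (Closed-form rule).** *Let the $\eta_j,\zeta_j$ be independent, centred and bounded in absolute value by $A$, but not necessarily identically distributed. Suppose that for all $j$,*
$$\operatorname{Var}\eta_j=1,\quad \operatorname{Var}\varepsilon_j=\sigma^2,\quad \mathbb E\eta_j^3\ge\kappa>0,\quad \operatorname{Var}(\varepsilon_j^2)\le\tau^2 .$$
*There are $c>0$ and $k_0$, depending only on $A,\kappa,\tau$, such that for $k\ge k_0$ the rule (1) satisfies*
$$\operatorname{rMSE}(\mu)\le1-\frac{c}{1+k\,\delta_c(\mu)^4}\qquad\text{for all }\mu\in\mathbb R^k .$$
*Along any sequence with $k\to\infty$ and $k\delta_c(\mu)^4\to0$, we have $\limsup\operatorname{rMSE}\le1-\frac7{16}\kappa^2/\tau^2$.*

A bias shared by all strata does not affect this rule, however large it is.

### 3.2 General error laws

What matters about the sample variance is that its bias has a known sign. Let $\mathcal V$ be the set of bounded functions $v$, with two bounded continuous derivatives, such that
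$$h_v(x):=\mathbb E\,v(x+\varepsilon)\ge0\ \text{ for all }x,\qquad h_v(0)=0 .$$
Define
$$\rho_\pm=\sup\big\{\pm\mathbb E[\eta\,v(\varepsilon)]:\ v\in\mathcal V,\ \mathbb E\,v(\varepsilon)^2\le1\big\},\qquad \gamma_*=\tfrac12(\rho_+^2+\rho_-^2).$$
For normal $\eta$, integration by parts gives $\mathbb E[\eta v(\varepsilon)]=h_v'(0)=0$, so $\gamma_*=0$.

**Proposition 1.** *If $\eta$ is not normal, then $\gamma_*>0$. When $\zeta=0$, we have $\gamma_*\ge1/4$ for Laplace errors, $\gamma_*\ge1/2$ for centred exponential errors, and $\gamma_*=1$ for uniform errors.*

Our main result is that any saving below $\gamma_*$ can be had without risk.

**Theorem 2 (A constant reward without risk).** *Let Assumption 1 hold and let $0<\gamma<\gamma_*$. There are $c>0$, $k_0$, and a rule for each $k\ge k_0$, such that:*

1. *$\operatorname{rMSE}(\mu)<1$ for every $\mu\in\mathbb R^k$;*
2. *$\operatorname{rMSE}(\mu)\le1-c/(1+k\delta(\mu)^4)$ whenever $\delta(\mu)\le1$;*
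3. *$\limsup\operatorname{rMSE}(\mu)\le1-\gamma$ along any sequence with $k\to\infty$ and $k\delta(\mu)^4\to0$.*

The rule applies $G$ to $k^{-1/2}\sum_jv(D_j)$, with one $v$ for each sign of the correlation, and switches this correction off when the biases are evidently large. Switching off can cause a very small harm. We cancel it by mixing in a weak correction that helps at every $\mu$, which comes from Theorem 4.

## 4 Theoretical Bounds on Harmless Performance

### 4.1 The maximum allowable bias

A harmless rule has no finite bias threshold, but its reward can still fade as the bias grows.

**Theorem 3 (The curve has optimal order).** *Let $\eta$ be infinitely divisible with Lévy measure $\Pi$, and let $\lambda=\int|y|^3\,\Pi(dy)<\infty$. Let $k\ge1$ and $0<\delta\le1$. If a harmless rule has $\operatorname{rMSE}(\mu)\le1-\gamma$ whenever $\delta(\mu)\le\delta$, then*
$$\gamma\le\frac{8\pi^2(1+2\lambda)^2}{k\delta^4}.$$

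Thus, for infinitely divisible errors satisfying Assumption 1 and large $k$, the best saving that a harmless rule can guarantee on $\{\delta(\mu)\le\delta\}$ has exact order $1/(1+k\delta^4)$. One rule attains this order for all $\delta\le1$. Gamma, Laplace, logistic and lognormal errors are covered, as are Student errors with more than four degrees of freedom.

### 4.2 The number of strata

**Theorem 4 (Critical number of strata).** *Let Assumption 1 hold. Put $n=r+1$ for odd $r$ and $n=r+2$ for even $r$.*

*(a) If $k\le r$, every harmless rule has $\operatorname{rMSE}(\mu)=1$ for Lebesgue-almost every $\mu$.*

*(b) If $k\ge n$, some rule has $\operatorname{rMSE}(\mu)<1$ for every $\mu$. It does not depend on the law of $\zeta$.*

For symmetric errors with finite non-zero excess kurtosis, four strata are too few and six are enough.

## 5 Discussion

In this model, the need to accept harm in exchange for gain is a feature of normal errors. Reducing the data to two asymptotically normal averages can discard a constant-factor improvement that carries no risk.

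The guarantees rely on the additive model and on knowing the error laws, or the moments in Theorem 1. They protect against arbitrary bias, but not against misspecifying those inputs. We have not computed $k_0$, and it may be large. We do not claim that $\gamma_*$ is the best limiting saving, except when it equals one. The case $k=r+1$ with $r$ even remains open.

## Appendix A: Proofs

We replace $\mu$ by $-\mu$ throughout, so that $D=\mu+\varepsilon$. The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, may change from line to line. They never depend on $k$ or $\mu$.

### A.1 Proofs of Minor Claims

**Proof of Proposition 1.** Near zero, define
$$\ell(\xi)=\frac{\mathbb E[\eta e^{i\xi\eta}]}{\mathbb E e^{i\xi\eta}}=\Gamma(\xi)+i\Phi(\xi),$$
with $\Gamma,\Phi$ real. Then $\Phi(0)=0$ and $\Phi'(0)=1$. Let $h(x)=\sum a_\xi e^{i\xi x}$ be a real trigonometric polynomial with small frequencies. The function $v(x)=\sum a_\xi e^{i\xi x}/\mathbb Ee^{i\xi\varepsilon}$ has $h_v=h$ and $\mathbb E[\eta v(\varepsilon)]=\sum a_\xi\ell(\xi)$.

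Taking $h=(1-\cos\xi x)(1\pm\sin\xi x)$ gives $v\in\mathcal V$ with
$$\mathbb E[\eta v(\varepsilon)]=-\Gamma(\xi)\pm\big(\Phi(\xi)-\tfrac12\Phi(2\xi)\big).$$
If $\gamma_*=0$, both values vanish for all small $\xi$. Then $\Gamma=0$ and $\Phi(\xi)=\lim_l2^l\Phi(2^{-l}\xi)=\xi$. The characteristic function of $\eta$ thus equals $e^{-\xi^2/2}$ near zero, and $\eta$ is normal.

*Uniform errors.* Let $v$ be a partial Fourier sum of the function $x$ on the support of $\eta$, extended periodically. Then $h_v\equiv0$, so $\pm v\in\mathcal V$. Since $v(\eta)\to\eta$ in $L^2$, we get $\rho_\pm=1$.

*Exponential errors.* Let $h\ge0$ be smooth with compact support in $(0,\infty)$. The function $v(x)=(h-h')(x+1)$ has $h_v=h$, by integration by parts. Let $h(y)\to y$ and $h'(y)\to1$ for $y>0$, keeping $|h'|\le1$. Then $v(\eta)\to\eta$ in $L^2$, so $\rho_+=1$.

*Laplace errors.* Correlations are scale invariant, so use the density $e^{-|y|}/2$. For $h$ as above, $v=h-h''$ has $h_v=h$. Let $h$ approximate $(y-1+e^{-y})1_{y>0}$, together with two derivatives, in $L^2$ of this density. Then $v\to(y-1)1_{y>0}$, whose correlation with $y$ is $1/2$. By symmetry, $\rho_\pm\ge1/2$. ∎

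Write $\omega(y)=\sqrt{y^2+a^2}$ and $H=-G'=G/\omega$. Direct calculation gives
$$H(y)+H(-y)=1,\qquad H\ge\frac{a^2}{4\omega^2},\qquad |H'|\le\frac{2H}{\omega},\qquad G^2=\frac{a^2}4-yG\le y_-^2+a^2H. \tag{2}$$
For the last inequality, use $G\omega\le a^2/2$ when $y\ge0$. When $y<0$, use $G^2\le y^2+a^2/2$ and $H\ge1/2$. For $Y\sim N(0,s^2)$, (2) and integration by parts give
$$\mathbb EH(Y)=\tfrac12,\qquad \mathbb EG(Y)^2=\tfrac14a^2+\tfrac12s^2. \tag{3}$$

**Lemma 1.** *Let $Y_k$ have mean $b_k\ge0$. Suppose every subsequence has a further subsequence on which one of the following holds:*

*(i) $b_k\to b<\infty$, the fourth moments of $Y_k$ are bounded, and $Y_k\to N(b,s^2)$ in law with $s^2\le9/8$;*

*(ii) $b_k\to\infty$, $Y_k/b_k\to1$ in probability, and $\mathbb E(Y_k)_-^2=o(b_k^{-2})$.*

*Then for large $k$, $\mathbb EG(Y_k)^2\le\frac32\mathbb EH(Y_k)$ and $\mathbb EH(Y_k)\ge c(1+b_k)^{-2}$, where $c$ depends only on $a$.*

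*Proof.* The lower bound follows in both cases from $H\ge a^2/(4\omega^2)$. In case (ii), the upper bound then follows from (2).

In case (i), the expectations converge to those for $Y\sim N(b,s^2)$. For this $Y$,
$$\mathbb EY_-^2\le\mathbb E[(b-Y)Y_-]=s^2\,\mathbb P(Y<0)\le s^2\,\mathbb EH(Y).$$
The last step holds because $b\ge0$ and $H-1_{y<0}$ is odd away from zero and positive for $y>0$. Now use (2) and $s^2+a^2\le11/8$. ∎

We apply Lemma 1 along arbitrary sequences of bias vectors, and in Theorem 1 also of error laws. Its conclusions therefore hold uniformly over them.

### A.2 Proofs of Main Results

**Proof of Theorem 1.** Put $R_j=D_j-\bar D$ and $d_j=R_j-(1-1/k)\varepsilon_j$. Let $Y_j$ be $Y$ with $\varepsilon_j$ set to zero. Then $(d_j,Y_j)$ is independent of $(\eta_j,\varepsilon_j)$, and
$$Y-Y_j=\frac{2\varepsilon_jd_j+(1-1/k)\varepsilon_j^2}{\tau\sqrt k}=O\Big(\frac{1+|R_j|}{\sqrt k}\Big).$$
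By the definition of $Y$,
$$\textstyle\sum_j(1+R_j^2)\lesssim k\,\omega(Y). \tag{4}$$
Hence $|Y-Y_j|\lesssim\omega(Y)^{1/2}$. As $\omega$ is 1-Lipschitz and at least $a$, we have $\omega(y)\asymp\omega(Y)$ for $y$ between $Y_j$ and $Y$. By (2), also $H(y)\asymp H(Y)$ there.

Expand $G(Y)$ about $Y_j$. Using $\mathbb E\eta_j\varepsilon_j=1$ and $\mathbb E\eta_j\varepsilon_j^2=\mathbb E\eta_j^3$, we get
$$\mathbb E[\eta_jG(Y)]=-\frac{\mathbb E\big[\big(2d_j+(1-1/k)\mathbb E\eta_j^3\big)H(Y_j)\big]}{\tau\sqrt k}+O\Big(\mathbb E\frac{(1+R_j^2)H(Y)}{k\,\omega(Y)}\Big).$$
Replacing $d_j$ by $R_j$ changes nothing, since $\varepsilon_j$ is centred and independent of $Y_j$. Replacing $H(Y_j)$ by $H(Y)$ afterwards adds an error of the displayed order. Summing over $j$, with $\sum R_j=0$ and (4), gives
$$\mathbb E[ZG(Y)]\le-\big(\kappa/\tau-Ck^{-1/2}\big)\,\mathbb EH(Y). \tag{5}$$

Next, $b=\mathbb EY=\sqrt k\,\delta_c^2/\tau$, and
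$$\tau\sqrt k\,(Y-b)=2\textstyle\sum_j(\mu_j-\bar\mu)\varepsilon_j+\sum_j(\varepsilon_j^2-\sigma^2)-(k\bar\varepsilon^2-\sigma^2).$$
Hoeffding's inequality gives $\|Y-b\|_6\lesssim1+(b/\sqrt k)^{1/2}$. If $b$ stays bounded, the central limit theorem gives case (i) of Lemma 1, with $s\le1$.

If $b\to\infty$, then $Y/b\to1$ in probability. For $b\le\sqrt k$ we have $\mathbb EY_-^2\le b^{-4}\mathbb E|Y-b|^6\lesssim b^{-4}$. For $b>\sqrt k$, the bound $Y_-\lesssim\sqrt k$ gives $\mathbb EY_-^2\lesssim kb^{-6}\mathbb E|Y-b|^6\lesssim b^{-3}$. So case (ii) holds.

By (5) and Lemma 1, for large $k$,
$$\Delta_g\le-\tfrac14(\kappa/\tau)^2\,\mathbb EH(Y)\le-c(1+b)^{-2}.$$
If $b\to0$, then (3) and (5) give $\limsup\Delta_g\le(\kappa/\tau)^2(-1+\frac1{16}+\frac12)$. ∎

The next lemma is proved in Section A.3.

**Lemma 2.** *Under Assumption 1, with $n$ as in Theorem 4, there are bounded continuous functions $g_0$ and $f_0>0$ on $\mathbb R^n$ such that*
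$$\mathbb E\big[2Sg_0(x+\eta)+g_0(x+\eta)^2\big]\le-\mathbb Ef_0(x+\eta)\qquad\text{for all }x\in\mathbb R^n,$$
*where $\eta=(\eta_1,\dots,\eta_n)$ and $S=\eta_1+\dots+\eta_n$.*

**Proof of Theorem 2.**

*Step 1: a weak correction that always helps.* Let $g_*$ be the average of $k^{-1/2}g_0(D_J)$ over all $n$-element subsets $J$ of the strata. Choose $A$ with $\mathbb P(|\varepsilon|\le A-2)\ge0.9$. Let $Q=Q(\mu)$ be the average over these subsets of $\prod_{j\in J}\mathbb P(|D_j|\le A)$. Conditioning on $\zeta$, Lemma 2 and convexity give
$$\Delta_{g_*}<0\qquad\text{and}\qquad\Delta_{g_*}\le-cQ/k. \tag{6}$$

Let $\Lambda$ be the indicator that at least half of the $|D_j|$ are at most $A$. When $\Lambda=1$ and $k$ is large, a fixed positive fraction of the $4n$-element subsets consist of such indices. Take expectations and apply Maclaurin's inequality for elementary symmetric means to obtain
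$$\mathbb P(\Lambda=1)\le CQ^4. \tag{7}$$

Put $d=k^{-1}\sum_j\min(\mu_j^2,1)\le\delta(\mu)^2$. If $d\le1/4$ or $\delta(\mu)\le1$, at least three quarters of the $|\mu_j|$ are at most 2. In either case, using Hoeffding's inequality,
$$Q\ge c,\qquad\mathbb P(\Lambda=0)\le e^{-ck}. \tag{8}$$

*Step 2: the main correction.* Let $\psi$ be a smooth even probability density supported close to zero. The function
$$v_0(x)=1-\int\psi(\xi)\,\frac{e^{i\xi x}}{\mathbb Ee^{i\xi\varepsilon}}\,d\xi$$
lies in $\mathcal V$ and has $h_{v_0}(x)=\int\psi(\xi)(1-\cos\xi x)\,d\xi\gtrsim\min(x^2,1)$.

Fix a sign with $\rho_\pm>0$. Add a small multiple of $v_0$ to a nearly optimal element of $\mathcal V$, and normalize. This gives $v\in\mathcal V$ with $\mathbb Ev(\varepsilon)^2=1$, with $\rho=\mathbb E[\eta v(\varepsilon)]\ne0$ as close to $\pm\rho_\pm$ as we wish, and with
$$c_1\min(x^2,1)\le h_v(x)\le C\min(x^2,1).$$

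Let $Y=k^{-1/2}\sum_jv(D_j)$, $b=\mathbb EY$ and $\bar\rho=\mathbb E[ZY]$. Then $c_1\sqrt k\,d\le b\le C\sqrt k\,d$. As $v$ is bounded and Lipschitz, $\bar\rho=\rho+O(\sqrt d)$ and $\operatorname{Var}Y=1+O(\sqrt d)$. Choose $d_0\in(0,1/4]$ so that $d\le d_0$ implies $\bar\rho/\rho\ge0.9$ and $\operatorname{Var}Y\le9/8$.

Set $y_1=c_1d_0\sqrt k/2$, so that $d>d_0$ implies $b>2y_1$. Let $\chi$ be smooth and non-increasing, equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$. Define
$$\tilde G(y)=G(y)\chi(y/y_1),\qquad g_\pm=\rho\,\Lambda\,\tilde G(Y).$$
Both $G(Y)$ and $g_\pm$ are $O(\sqrt k)$, and $\mathbb P(|Y-b|>y_1/8)\le2e^{-ck}$. Altering such a correction on an event of exponentially small probability changes $\Delta$ by an exponentially small amount.

*Step 3: three ranges of bias.* Write $Y_j=Y-k^{-1/2}v(D_j)$, which is independent of $(\eta_j,D_j)$.

**(A) $b\le y_1/4$.** Here $d\le d_0$. By (8), we may replace $g_\pm$ by $\rho G(Y)$ at exponentially small cost. By (2), $\log H$ is Lipschitz. Hence
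$$G(Y)=G(Y_j)-k^{-1/2}v(D_j)H(Y_j)\big(1+O(k^{-1/2})\big),$$
and $H(Y_j)=H(Y)(1+O(k^{-1/2}))$. It follows that
$$\mathbb E[ZG(Y)]=-\big(\bar\rho+O(k^{-1/2})\big)\,\mathbb EH(Y).$$
Lemma 1 applies, by the central limit theorem and Hoeffding's inequality. Since $(1+b)^{-2}\gtrsim1/k$ dominates the exponentially small error, for large $k$ we get
$$\Delta_{g_\pm}\le-c(1+b)^{-2}. \tag{9}$$
If $k\delta(\mu)^4\to0$, then $b\to0$, $\bar\rho\to\rho$ and $Y\to N(0,1)$ in law. By (3),
$$\Delta_{g_\pm}\to-\rho^2\big(\tfrac12-\tfrac14a^2\big). \tag{10}$$

**(B) $b>y_1/4$ and $d\le d_0$.** Outside an event of exponentially small probability, $\Lambda=1$ and $Y$ and all the $Y_j$ exceed $y_1/10$. On $[y_1/10,\infty)$ we have $\tilde G''=O(k^{-3/2})$ and $\tilde G^2\le a^2\chi H\le a^2|\tilde G'|$. Expansion about $Y_j$ now gives
$$\mathbb E[Z\tilde G(Y)]=-\bar\rho\,\mathbb E|\tilde G'(Y)|+O(k^{-2}).$$
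Therefore, by (8),
$$\Delta_{g_\pm}\le(a^2-1.8)\rho^2\,\mathbb E|\tilde G'(Y)|+Ck^{-2}\le Ck^{-2}Q.$$

**(C) $d>d_0$.** Now $\mathbb P(Y<y_1)\le2e^{-ck}$, and $g_\pm$ vanishes unless $Y<y_1$ and $\Lambda=1$. By Cauchy–Schwarz and (7),
$$\Delta_{g_\pm}\le Ck\,\mathbb P(Y<y_1)^{1/4}\,\mathbb P(\Lambda=1)^{1/4}\le Ck^{-2}Q .$$

*Step 4: combining the corrections.* Put $g_\pm=0$ if $\rho_\pm=0$. For a fixed $\alpha\in(0,1)$, let
$$g=(1-\alpha)(g_++g_-)+\alpha g_* .$$
Since $g_+g_-\le0$, convexity gives
$$\Delta_g\le(1-\alpha)(\Delta_{g_+}+\Delta_{g_-})+\alpha\Delta_{g_*}.$$
The positive parts of $\Delta_{g_\pm}$ are at most $Ck^{-2}Q$. By (6), half of $\alpha\Delta_{g_*}$ absorbs them for large $k$. This proves claim 1.

For claim 2, take a sign with $\rho_\pm>0$. In range (A), use (9) and $b\lesssim\sqrt k\,\delta(\mu)^2$. In the other ranges $\delta(\mu)^2\ge d\ge c$, and (6) and (8) give $\Delta_g\le-c/k$, which suffices.

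Claim 3 follows from (10), on choosing each $\rho$ close enough to $\pm\rho_\pm$ and $a,\alpha$ small enough. ∎

**Proof of Theorem 3.** We derive a differential inequality, in the manner of Hodges and Lehmann (1951). Assume $\gamma>0$. The Lévy–Khintchine formula gives, for all real $\xi$,
$$\ell(\xi)=i\xi+\int(e^{i\xi y}-1-i\xi y)\,y\,\Pi(dy).$$
Put $T=\delta^2/(2+4\lambda)$. For $|t|\le T$, draw the $\mu_j$ i.i.d., independently of the errors, with characteristic function
$$\exp\Big\{it\xi+\int(e^{i\xi y}-1-i\xi y)\,(T|y|+ty)\,\Pi(dy)\Big\}.$$
This is a probability law because $T|y|+ty\ge0$. Write $\mathbb E_t$ for the joint expectation. We have $\mathbb E_t\delta(\mu)^2\le T^2+2T\lambda\le\delta^2/2$. Markov's inequality and harmlessness then give
$$\mathbb E_t[2Zg(D)+g(D)^2]\le-\gamma/2 .$$

Differentiating the characteristic function of $D$ yields
$$\partial_t\,\mathbb E_te^{i\xi\cdot D}=\textstyle\sum_j\ell(\xi_j)\,\mathbb E_te^{i\xi\cdot D}=\sqrt k\,\mathbb E_t[Ze^{i\xi\cdot D}].$$
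By uniqueness of Fourier transforms of finite measures, the integrated form of this identity holds for every bounded Borel function of $D$. It extends to $g$ by truncation, because harmlessness implies $\mathbb E_tg(D)^2\le4$.

Thus $u(t)=\mathbb E_tg(D)$ is absolutely continuous. With $s^2=\gamma/2$, Jensen's inequality gives $2u'/\sqrt k+u^2\le-s^2$ almost everywhere. Hence $(\arctan(u/s))'\le-s\sqrt k/2$. Integrating over $[-T,T]$ gives $sT\sqrt k\le\pi$, which is the claim. ∎

**Proof of Theorem 4.** For (b), take $g=k^{-1/2}g_0(D_1,\dots,D_n)$ from Lemma 2 and condition on $\zeta$.

For (a), we combine Blyth's (1951) method with rescaled test functions, as in Mitidieri and Pohozaev (2001). By Jensen's inequality, replacing $g(x)$ by $\mathbb Eg(x-\zeta)$ can only lower $\Delta_g$. So it suffices to take $\zeta=0$ and show that $g=0$ almost everywhere. After rescaling $g$, the hypothesis reads
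$$\mathbb E[2Sg(\mu+\eta)+g(\mu+\eta)^2]\le0\quad\text{for all }\mu,\qquad S=\textstyle\sum_j\eta_j. \tag{11}$$
Adding coordinates that $g$ ignores preserves (11), so take $k=r$. Put $m=r-1$.

For $R\ge1$, let $O_R$ be the centred ellipsoid with semi-axis $R^m$ along $\mathbf 1=(1,\dots,1)$ and semi-axes $R$ in the other $m$ directions. Its volume is of order $R^{2m}$. Put
$$M_R=\sup_y\int_{y+O_R}g^2 .$$
By (11), $\mathbb Eg(\mu+\eta)^2\le4r$ for all $\mu$. Integrating this bound over large balls shows that $M_R<\infty$.

Rescale a fixed smooth bump to get $\phi_R\ge0$, equal to 1 on $2O_R$ and supported in $3O_R$. Its derivatives of order $m$ are $O(R^{-m})$. So is every lower-order derivative that contains a factor $\mathbf 1\cdot\nabla$.

Let $T_R(x)=\mathbb E[S\phi_R(x-\eta)]$, and expand $\phi_R$ to degree $m-1$ with integral remainder. For $l\le m-1$, the operator $\mathbb E[S(\eta\cdot\nabla)^l]$ involves only moments of order below $r$. It therefore equals its Gaussian value, which is $0$ for $l=0$ and $l\,(\mathbf 1\cdot\nabla)\,\mathbb E(\eta\cdot\nabla)^{l-1}$ otherwise. Since $\mathbb E[|S||\eta|^m]<\infty$, we obtain
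$$|T_R|\le R^{-m}\,1_{3O_R}*\nu \tag{12}$$
for a finite measure $\nu$ that does not depend on $R$.

Integrate (11) against $\phi_R(\mu-y)\,d\mu$. For large $R$ we have $\mathbb E\phi_R(x-\eta)\ge1/2$ on $O_R$. So
$$\tfrac12\int_{y+O_R}g^2\le2\Big|\int g(x)T_R(x-y)\,dx\Big|\le CM_R^{1/2}. \tag{13}$$
The last step uses (12), Cauchy–Schwarz, and a cover of $3O_R$ by boundedly many translates of $O_R$. Thus $M_R$ is bounded, and $g\in L^2$.

By (12), $T_R$ is bounded in $L^2$ and tends to zero uniformly, so it tends to zero weakly in $L^2$. The first inequality in (13) now gives $\int g^2=0$. ∎

### A.3 Proof of Lemma 2

We invert the linear part of the inequality and absorb the quadratic part by a contraction. This adapts the small-data method for semilinear heat and dispersive equations (Fujita, 1966; Strauss, 1981).

We use van der Corput's lemma (Stein, 1993, Ch. VIII). It states that if a real phase $\varphi\in C^l$ has $|\varphi^{(l)}|\ge\lambda$ on an interval, with $\varphi'$ monotone when $l=1$, then
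$$\Big|\int e^{i\varphi}\psi\Big|\le C_l\,\lambda^{-1/l}\big(\sup|\psi|+\operatorname{TV}(\psi)\big).$$

*Step 1: the kernel.* Put $m=r-1$ and $N=n-1$. Near zero, $\ell$ is $C^m$ and
$$\ell(\xi)=i\xi+\kappa_r(i\xi)^m/m!+o(\xi^m),$$
where the cumulant $\kappa_r$ is non-zero. Replacing $\eta$ by $-\eta$, and $g_0(x)$ by $-g_0(-x)$, changes the sign of $\Gamma$. So on a small interval $I=[-\xi_0,\xi_0]$ we may assume $\frac12\le\Phi'\le2$, together with the following.

- If $r$ is odd, then $\Gamma(\xi)\le-c\xi^m$.
- If $r$ is even, then $|\Phi^{(m)}|\asymp1$, $|\Phi''|\asymp|\xi|^{m-2}$ and $|\Phi'-1|\asymp|\xi|^{m-1}$. Also $\Gamma\le0$, and $\Gamma$ is monotone on each half of $I$. Indeed, $\Gamma$ vanishes for symmetric $\eta$, and otherwise its leading term comes from the first non-zero odd cumulant.

Let $\hat w(\xi)=(1-|\xi|/\xi_0)_+e^{-\xi^2/2}$. Then $w$ is a Fejér kernel convolved with a Gaussian, so it is integrable and $w(x)\ge c/(1+x^2)$. For $t\ge0$ define the real functions
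$$K_t(x)=\frac1{2\pi}\int_I\hat w(\xi)e^{t\ell(\xi)+ix\xi}\,d\xi,\qquad W_t(x_1,\dots,x_n)=\prod_{j=1}^nK_t(x_j).$$
The definition of $\ell$ gives $\mathbb E[\eta_1K_t(x+\eta_1)]=\partial_t\mathbb EK_t(x+\eta_1)$. By independence,
$$\mathbb E[SW_t(x+\eta)]=\partial_t\,\mathbb EW_t(x+\eta). \tag{14}$$

Write $x=(x',x_n)$, and let $L^{s,p}$ denote the mixed-norm space $L^s_{x_n}(L^p_{x'})$. Put $V_0=\int_0^1W_t\,dt$ and $V_T=\int_T^{2T}W_t\,dt$ for $T=1,2,4,\dots$. Steps 2 and 3 show that, for some $p\in[1,2]$,
$$\mathcal KF=\textstyle\sum_TV_T*F\quad\text{converges in operator norm from }L^{1,p}\text{ to }L^{2,2p}. \tag{15}$$

By Minkowski's inequality, it suffices to sum the norms of the maps
$$\mathcal A_T:L^p(\mathbb R^N)\to L^{2,2p},\qquad(\mathcal A_Tf)(\cdot,x_n)=f*V_T(\cdot,x_n).$$
The norm of $\mathcal A_T$ from $L^1$ to $L^{2,q}$ is at most $\|V_T\|_{2,q}$. For $T=0$, the transform $\hat V_0$ is bounded with compact support, and $|V_0|\lesssim\prod_j(1+|x_j|)^{-1}$. So all the endpoint norms used below are finite for $\mathcal A_0$, and we may take $T\ge1$.

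*Step 2: the $L^2$ bound, and odd $r$.* The transform $\hat V_T$ is supported in $I^n$, where
$$|\hat V_T(\xi)|\le e^{T\sum_j\Gamma(\xi_j)}\min\Big(T,\frac2{|\sum_j\Phi(\xi_j)|}\Big).$$
Since $\Phi'\ge1/2$,
$$\int|\hat V_T(\xi',\xi_n)|^2\,d\xi_n\lesssim T\,e^{2T\sum_{j\le N}\Gamma(\xi_j)}.$$
By Plancherel's theorem,
$$\|\mathcal A_T\|_{L^2\to L^{2,2}}\lesssim T^{1/2}. \tag{16}$$
For odd $r$ we have $N=m+1$. Integrating over $\xi'$ gives $\|V_T\|_{2,2}^2\lesssim T^{1-N/m}=T^{-1/m}$. This proves (15) with $p=1$.

*Step 3: even $r$.* Now $m\ge3$, $N=m+2$ and $n=m+3$. Put
$$L=T^{1/m},\qquad\beta=\frac{m-2}{2m-2},\qquad\frac1q=\frac{m-3}{2m-2},$$
with $q=\infty$ when $m=3$. We claim that for $T\le t\le2T$,
$$|K_t(x)|\lesssim L^{-1}\big(1+|x+t|/L\big)^{-\beta},\qquad\text{and}\qquad|K_t(x)|\lesssim|x|^{-1}\ \text{ if }|x|\ge8T. \tag{17}$$

The amplitude $\hat we^{t\Gamma}$ has uniformly bounded supremum and total variation, and the phase is $x\xi+t\Phi(\xi)$. The case $l=m$ of van der Corput's lemma gives $O(L^{-1})$.

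If $y=|x+t|\ge L$, split $I$ at $0$ and at $|\xi|=s=c(y/t)^{1/(m-1)}$, with $c$ small. Where $|\xi|\le s$, the derivative of the phase has modulus at least $y/2$, which contributes $O(1/y)$. On the rest, the case $l=2$ contributes $O((ts^{m-2})^{-1/2})=O(L^{-1}(y/L)^{-\beta})$. Finally, if $|x|\ge8T$, the derivative has modulus at least $|x|/2$ on all of $I$. This proves (17).

Consequently $|V_T(x)|\lesssim L^{-N}J(x/L)$, where
$$J(z)=\int_{\mathbb R}\prod_{j=1}^n(1+|z_j+s|)^{-\beta}\,ds .$$
Bound each factor by $C\sum_dd^{-\beta}1\{|z_j+s|\le d\}$, summed over $d=1,2,4,\dots$. Fix $d_1,\dots,d_n$, and let $d_i$ be the smallest. The integral of the product of the indicators is at most $2d_i$, and it vanishes unless $|z_j-z_i|\le2d_j$ for all $j$. For fixed $z_n$, this confines $z'$ to a set of measure $O(\prod_jd_j/d_i)$. Therefore
$$\sup_{z_n}\|J(\cdot,z_n)\|_q\lesssim\sum_{d_1,\dots,d_n}(\min_jd_j)^{\frac{m+1}{2m-2}}\prod_jd_j^{-\frac1{2m-2}} .$$
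The sum is finite, because $\min_jd_j\le\prod_jd_j^{1/n}$ and $n>m+1$.

Thus $\|V_T(\cdot,x_n)\|_q\lesssim L^{-N(1-1/q)}$ for all $x_n$. Since $\beta>1/q$, (17) also gives $\|K_t\|_q\lesssim L^{-(1-1/q)}$. So for $|x_n|\ge8T$, Minkowski's inequality yields
$$\|V_T(\cdot,x_n)\|_q\lesssim(T/|x_n|)\,L^{-N(1-1/q)}.$$
Integrating the squares of these two bounds in $x_n$,
$$\|\mathcal A_T\|_{L^1\to L^{2,q}}\lesssim T^{1/2-N(1-1/q)/m}. \tag{18}$$

Apply the Riesz–Thorin theorem for mixed norms (Benedek and Panzone, 1961) to (16) and (18), with weight $(m-1)/(m+3)$ on (18). The interpolated spaces are $L^p$ and $L^{2,2p}$, with $p=(m+3)/(m+1)$. The exponent of $T$ is
$$\frac12-\frac{(m+1)(m+2)}{2m(m+3)}=-\frac1{m(m+3)}<0 .$$
This proves (15).

*Step 4: the contraction.* Choose a Schwartz function $\varrho$ with $\hat\varrho=1$ on $I^n$. Every partial sum in (15) is unchanged by convolution with $\varrho$. By Hölder's inequality, the series therefore converges uniformly, and $g=\mathcal KF$ is bounded and continuous. Since $|\varrho|\lesssim W_0$, Cauchy–Schwarz gives
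$$g^2=(\varrho*g)^2\le C_0\,W_0*g^2 \tag{19}$$
with $C_0$ independent of $F$.

Integrate (14) over $0\le t\le T$ and convolve with $F\in L^{1,p}$. With $p'\ge2$ the exponent conjugate to $p$,
$$\big\||W_t|*|F|\big\|_\infty\le\|K_t\|_\infty\|K_t\|_{p'}^N\|F\|_{1,p}.$$
The right side is bounded in $t$, which justifies Fubini's theorem. It also tends to zero, since $\|K_t\|_\infty\lesssim t^{-1/m}$ for either parity of $r$. Letting $T\to\infty$ gives
$$\mathbb E[S\,(\mathcal KF)(x+\eta)]=-\mathbb E(W_0*F)(x+\eta). \tag{20}$$

Let $f$ be a small positive multiple of a Gaussian density. Hölder's inequality gives
$$\|g_1^2-g_2^2\|_{1,p}\le\|g_1+g_2\|_{2,2p}\,\|g_1-g_2\|_{2,2p}.$$
So $g\mapsto\mathcal K(C_0g^2+f)$ is a contraction on a small ball of $L^{2,2p}$. Let $g_0$ be its fixed point. By (19) and (20),
$$\mathbb E[2Sg_0(x+\eta)+g_0(x+\eta)^2]\le-2\,\mathbb E(W_0*f)(x+\eta).$$
Take $f_0=2W_0*f$, which is bounded, continuous and positive. ∎
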